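\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\old}{\mathrm{old}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\err}{\mathsf{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{hyp}{H.}

\title{Sharp uniform-in-time error rates for the nested particle filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the uniform-in-time accuracy of the nested particle filter of Crisan and M\'{\i}guez, a recursive method for Bayesian inference on a static parameter $\theta\in\Real^d$ of a state-space model. Their uniform convergence theorem assumes that the parameter posterior forgets an arbitrary prior, which is impossible unless the parameter space is a single point. We replace this hypothesis by identifiability, with observations generated by the model. Let the filter use $N$ parameter particles, $M$ state particles for each of them, and a jittering probability $\epsilon\le N^{-1/2}$. For Lipschitz test functions, the supremum over time of the $L_p$ error is at most
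$N^{o(1)}\big(\epsilon^{1/p}+N^{-1/\max\{2,d,p\}}\big)$, and a lower bound of the same form holds in every model that satisfies our assumptions. Both bounds are uniform in $M\ge1$, so the rate is attained at a cost per observation that is linear in $N$.
\end{abstract}

\section{Introduction}

\subsection{Background}

A particle filter forgets its Monte Carlo errors when the optimal filter forgets its initial condition \cite{DG01,DM04}. A static parameter has no such forgetting, which makes its online estimation difficult; see the survey \cite{Kantas}. Papavasiliou \cite{Pap} studied long-time consistency for a bank of filters attached to a fixed sample of parameter values. The SMC$^2$ method \cite{SMC2} renews the sample, but must revisit past data to do so. The nested particle filter of Crisan and M\'{\i}guez \cite{CM18} renews it by occasional random perturbations (jittering), at a constant cost per observation. For a fixed horizon, its error is shown in \cite{CM18} to be $O(N^{-1/2}+M^{-1/2})$.

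The closest earlier result is \cite[Theorem 1]{CM16}. It takes $M=N$ and proves that the $L_p$ error vanishes uniformly over time, with a rate of the form $N^{-1/2+\varepsilon}+CN^{-b\varepsilon}$ for a model-dependent $b>0$. Its stability assumption, however, fails for every parameter space with two or more points (Remark \ref{rmVac}).

Later work does not close this gap. For particle filters with artificial parameter dynamics, Chen, Gerber, Andrieu and Douc \cite{CGAD} prove consistency, with Monte Carlo constants whose growth in time is left open. The recent time-uniform theories in \cite{DMG,DMGJ} use local minorisation conditions, which an unperturbed static coordinate does not satisfy.

\subsection{Contributions}

We analyse the algorithm of \cite{CM16} without modifying it, and obtain the following.
\begin{itemize}
\item Uniform convergence over time holds for mixing, identifiable models. No stability of the parameter posterior is assumed.
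\item The exact error exponent is found for every $p\ge1$, every dimension and every jittering probability $\epsilon\in[0,N^{-1/2}]$. For the choices of $\epsilon$ prescribed in \cite{CM16}, it is $1/\max\{2,d,p\}$.
\item The exponent does not depend on $M$. The cost per observation can thus be lowered from $O(N^2)$ to $O(N)$.
\end{itemize}
Our setting differs from that of \cite{CM16} in several respects. The model is time-homogeneous and generates the observations, and errors are averaged over them. The prior and jittering densities are bounded above and below on a convex set. Test functions are Lipschitz; Corollary \ref{corBad} shows that they cannot be arbitrary bounded functions.

Several ingredients are classical. The martingales of Section \ref{ssMart} come from the unbiasedness of unnormalised particle estimates \cite{DM04}, which also justifies a fixed $M$ in \cite{ADH,SMC2}. Our survival estimate adapts the fractional linear comparison for branching processes \cite{Agresti,Kersting}, and we use size-biasing in the spirit of \cite{LPP}. The picture of a population that evolves by rare successful mutations is borrowed from population genetics \cite{Champagnat}.

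\subsection{Organisation of the paper}

Sections \ref{sModel} and \ref{sAlg} fix the model and the algorithm, and Section \ref{sResults} outlines the results. The upper bound is proved in Section \ref{sUniform} and the lower bound in Section \ref{sLower}. Section \ref{sConc} concludes. A concentration lemma for likelihood ratios is proved in the appendix.

\section{Background}\label{sModel}

\subsection{Notation}

We write $(f,\mu)=\int f\,d\mu$, $\|Z\|_p=\E[|Z|^p]^{1/p}$ and $\E[Z;A]=\E[Z1_A]$. The Lebesgue measure of $A\subset\Real^d$ is $|A|$. The relation $x\asymp y$ means that $x/y$ lies between two positive constants.

\subsection{State-space Markov models in discrete time}

The parameter ranges over a compact convex set $D\subset\Real^d$ with nonempty interior, and has prior $\mu_0$. Given $\theta$, the state $\{X_t\}_{t\ge0}$ is a Markov chain on a Borel space, with initial law $\tau_0$ and kernel $\tau_\theta(dx|x')$. The observations $\{Y_t\}_{t\ge1}$ are conditionally independent given the states, and $Y_t$ has density $g_\theta(y|X_t)$ with respect to a measure $dy$.

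Let $u_{t,\theta}(y)$ be the density of $Y_t$ given $Y_{1:t-1}$ under $\theta$, and put $u_t(\theta)=u_{t,\theta}(Y_t)$. The measure to be approximated is the posterior
\[
\mu_t(d\theta)\propto u_1(\theta)\cdots u_t(\theta)\,\mu_0(d\theta).
\]

\section{Nested particle filtering algorithm}\label{sAlg}

A particle consists of a parameter value and $M$ states. We state \cite[Algorithm 2]{CM16} with the outer resampling written at the start of the following step.

\begin{algorithm}\label{alg}
At time $t\ge1$, do the following independently for $i=1,\dots,N$.
\begin{enumerate}
\item Draw a parent $(\theta,x^{1:M})$. If $t=1$, draw it from $\mu_0\otimes\tau_0^{\otimes M}$. Otherwise choose $(\theta_{t-1}^l,x_{t-1}^{l,1:M})$ with probability $w_{t-1}^l$.
\item With probability $\epsilon$, \emph{jitter}: draw $\theta_t^i$ from a density $\bar\kappa^{\theta}$. Otherwise set $\theta_t^i=\theta$.
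\item Draw $\bar x^j\sim\tau_{\theta_t^i}(\cdot|x^j)$ for $j\le M$, and set $\hat u_t^i=M^{-1}\sum_jg_{\theta_t^i}(Y_t|\bar x^j)$.
\item Obtain $x_t^{i,1:M}$ by multinomial resampling of $\bar x^{1:M}$ with weights proportional to $g_{\theta_t^i}(Y_t|\bar x^j)$.
\end{enumerate}
Finally, set $w_t^i=\hat u_t^i/\sum_l\hat u_t^l$.
\end{algorithm}

Put $\nu_t=\sum_iw_t^i\delta_{\theta_t^i}$ and $\nu_0=\mu_0$. The output $\mu_t^{N,M}$ is the empirical measure of the parameters of the parents drawn at step $t+1$. It is an i.i.d.\ sample of size $N$ from $\nu_t$.

\section{Summary of theoretical results}\label{sResults}

The observations are generated with a fixed value $\theta_*\in D$. We study
\[
\err_p(h)=\sup_{t\ge0}\big\|(h,\mu_t^{N,M})-(h,\mu_t)\big\|_p,
\]
where the norm averages over the observations and the algorithm. Let $q=\max\{2,d,p\}$. The following statements hold under the assumptions of Section \ref{ssAss}, uniformly in $M\ge1$ and $0\le\epsilon\le N^{-1/2}$.

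\begin{result}[Theorem \ref{thUp}]
For every Lipschitz function $h$, $\err_p(h)\le N^{o(1)}(\epsilon^{1/p}+N^{-1/q})$.
\end{result}

\begin{result}[Theorem \ref{thLow}]
For $h(\theta)=\|\theta-\theta_*\|$, $\err_p(h)\ge N^{-o(1)}(\epsilon^{1/p}+N^{-1/q})$.
\end{result}

In \cite{CM16} one takes $\epsilon\le N^{-p/2}$, and then the rate is $N^{-1/q+o(1)}$. For example, the mean absolute error has the Monte Carlo exponent $1/2$ precisely when $d\le2$.

\begin{remark}\label{rmVac}
Assumption A.1 of \cite{CM16} asks that two posteriors, computed from arbitrary priors and the same $T$ observations, merge as $T\to\infty$. Bayes' rule leaves every Dirac measure unchanged. Hence the posteriors computed from $\delta_\theta$ and $\delta_{\theta'}$ never merge if $\theta\ne\theta'$, and the assumption forces $D$ to be a single point.
\end{remark}

\section{Uniform convergence over time}\label{sUniform}

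Up to times of order $N^{2/\max\{2,d\}}$, we compare the particles directly with the posterior. After that the posterior is concentrated, and we must show that the particles stay near $\theta_*$ at all later times. We do so by comparing their distance from $\theta_*$, on a logarithmic scale, with a random walk that has a strong inward drift.

\subsection{Notation and assumptions}\label{ssAss}

\subsubsection{Assumptions}

\begin{hyp}\label{h1}
There is $a<\infty$ with $a^{-1}\le g_\theta(y|x)\le1$ for all $\theta,x,y$.
\end{hyp}
\begin{hyp}\label{h2}
There are $\ell\ge1$ and $c>0$ with $\tau_\theta^\ell(\cdot|x)\ge c\,\tau_\theta^\ell(\cdot|x')$ for all $\theta,x,x'$.
\end{hyp}
\begin{hyp}\label{h3}
$|g_\theta(y|x)-g_{\theta'}(y|x)|+\|\tau_\theta(\cdot|x)-\tau_{\theta'}(\cdot|x)\|_{\rm tv}\le C\|\theta-\theta'\|$ for all $\theta,\theta',x,y$.
\end{hyp}
\begin{hyp}\label{h4}
The relative entropy rate $K(\theta)=\lim_t\E\log\big(u_t(\theta_*)/u_t(\theta)\big)$ satisfies $K(\theta)\ge c\|\theta-\theta_*\|^2$ for some $c>0$.
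\end{hyp}
\begin{hyp}\label{h5}
The prior $\mu_0$ and the laws $\bar\kappa^\theta$ have Lebesgue densities on $D$ that lie between two positive constants.
\end{hyp}

The first three correspond to A.3--A.5 of \cite{CM16}, and H.\ref{h5} covers the truncated Gaussian kernel of the experiments there. The appendix shows that the limit in H.\ref{h4} exists and that $K(\theta)\le C\|\theta-\theta_*\|^2$.

\begin{remark}
Suppose that a bounded vector function of finitely many consecutive observations has a stationary mean $\psi(\theta)$ with $\|\psi(\theta)-\psi(\theta_*)\|\ge c\|\theta-\theta_*\|$. The variational formula for relative entropy and Hoeffding's exponential moment bound for uniformly ergodic chains give $K(\theta)\ge\sup_{b>0}\{b\|\psi(\theta)-\psi(\theta_*)\|-Cb^2\}$, so H.\ref{h4} holds. For an example, take $D=[-\frac12,\frac12]^d$ and $X_t,Y_t\in\{-1,1\}^d$ with conditionally independent coordinates, $\E[X_t|X_{t-1}]=\theta+X_{t-1}/4$ and $\E[Y_t|X_t]=X_t/2$. The stationary mean of $Y_t$ is $2\theta/3$, and H.\ref{h1}--H.\ref{h4} hold.
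\end{remark}

\subsubsection{Conventions}

Translate $D$ so that $\theta_*=0$, and let $\Ball_r=\{\theta\in D:\|\theta\|\le r\}$. By convexity, $|\Ball_r|\asymp r^d$ for $r\le1$. Fix a small $\eta>0$ and take $N$ large. Constants $c,C$ may depend on the model, $p$ and $\eta$. They never depend on $N$, $M$, $\epsilon$, the time, or the configuration of the particles. Set
\[
\bar d=\max\{2,d\},\qquad L=\lceil(\log N)^{1/20}\rceil,\qquad\omega=e^{-L^{19}}=N^{-o(1)}.
\]
A quantity is \emph{negligible} if it is $O(N^{-b})$ for every $b$, as is $e^{-cL^{22}}$.

Let $\mF_t$ be generated by $Y_{1:t}$ and the first $t$ steps of the algorithm. A statement that starts at time $s$ is understood conditionally on $\mF_s$. It then also applies at stopping times. We write $\Prob^Y$ and $\E^Y$ when the whole observation sequence is held fixed as well.

A number $k$ is \emph{admissible} if $N^{\eta-2/\bar d}\le k\le N^{-\eta}$. Since $\eta$ is arbitrary, results for admissible $k$ extend to constant multiples of $k$. Define
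\[
n_k=\lfloor L^{-22}/k\rfloor,\qquad T_k=L^{57}n_k\asymp L^{35}/k,\qquad
\epsilon_k=\epsilon\,k^{-(\bar d-d)/2},\qquad\Delta_k=\epsilon_k+\frac1{Nk^{\bar d/2}}.
\]
If $k\ge N^{\eta-2/\bar d}$, then $\Delta_k\le2N^{-\eta/2}$. For $n\le N^2$ we have $\epsilon\sum_{j\le n}j^{-d/2}\le L^C\epsilon_{1/n}$.

\subsubsection{Auxiliary results on the likelihood}

Let
\[
R_{s,t}(\theta)=\prod_{j=s+1}^t\frac{u_j(\theta)}{u_j(0)},\qquad D_n=\{\theta:nK(\theta)\le L^{91}\},\qquad I_{s,t}=\int_{D_{t-s}}R_{s,t}\,d\theta+e^{-L^{89}}.
\]
The process $R_{s,t}(\theta)$ is a martingale with mean one. Hence $\E[I_{s,t}|\mF_s]\le L^C(t-s)^{-d/2}$ for $1\le t-s\le N^2$.

For a sufficiently large constant $C_0$, let $G_{s,t}$ be the event that, whenever $s\le j<j+n\le t$,
\begin{gather}
\Big|\log\frac{R_{j,j+n}(\theta)}{R_{j,j+n}(\theta')}\Big|\le1+\|\theta-\theta'\|\big(L^{11}\sqrt n+C_0n(\|\theta\|+\|\theta'\|)\big)\quad\text{for all }\theta,\theta',\label{G1}\\
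R_{j,j+n}(\theta)\le e^{-L^{90}}\quad\text{for all }\theta\notin D_n.\label{G2}
\end{gather}
On this event $\int_DR_{j,j+n}\,d\theta\le I_{j,j+n}$, and $R_{j,j+n}(\theta)\asymp1$ if $nK(\theta)\le CL^{-22}$. We write $G$ when the interval is clear.

\begin{lemma}\label{lmData}
(a) The complement of $G_{s,s+N^2}$ has negligible probability.

(b) Let $(\log L)^2\le z\le L^{22}$ and $L^{-17}\le\delta\le1/4$. With probability at least $1-e^{-cz}$,
\[
|\log R_{s,s+n}(\theta)+nK(\theta)|\le\delta nK(\theta)+z/\delta\qquad\text{for all }\theta\in D\text{ and }L^{90}\le n\le N^2.
\]
\end{lemma}

The proof is in the appendix. For admissible $k$, call the observations on $[s,s+T_k]$ \emph{typical} if $G_{s,s+T_k}$ holds and the inequality in (b) holds with $z=L$, $\delta=L^{-17}$ for $n\le T_k$. This has probability at least $1-e^{-cL}$. Using \eqref{G1} for $n<L^{90}$, and subtracting the bounds at two times, typical observations satisfy
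\begin{equation}\label{eqTyp}
|\log R_{j,t}(\theta)+(t-j)K(\theta)|\le CL^{18}\big(1+K(\theta)/k\big),\qquad s\le j\le t\le s+T_k.
\end{equation}
For $\lambda\in[k,2k]$ they also satisfy
\begin{equation}\label{eqTilt}
e^{\lambda(t-j)}R_{j,t}\le\omega^{-1}(1+R_{j,t})\ \text{ on }\{K>\lambda\},\qquad
\int_{K>\lambda}e^{\lambda(t-j)}R_{j,t}\,d\theta\le\hat I_{j,t}:=\frac{|D_{t-j}|+I_{j,t}}{\omega}.
\end{equation}
The first bound is immediate if $(t-j)k\le L^{19}/2$. Otherwise it follows from \eqref{eqTyp}, on writing $K/k\le2+(K-\lambda)/k$. The second follows from the first and \eqref{G2}.

We shall repeatedly use a \emph{renewal argument}. Suppose that nonnegative variables satisfy
\[
\mathsf x_t\le A_t+\gamma\sum_{j=s}^{t-1}\mathsf x_jI_{j,t}
\]
on some event, where $A_t\ge0$ is adapted. On that event $\mathsf x_t\le\bar{\mathsf x}_t$, where $\bar{\mathsf x}$ solves the corresponding equality. The sequence $\bar{\mathsf x}$ is adapted, so
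\begin{equation}\label{eqRen}
\E\bar{\mathsf x}_t\le\E A_t+\gamma L^C\sum_{j=s}^{t-1}(t-j)^{-d/2}\,\E\bar{\mathsf x}_j.
\end{equation}
If the coefficients in the last term sum to at most $1/2$, then $\max_t\E\bar{\mathsf x}_t\le2\max_t\E A_t$. The same holds for $\hat I$, with $\gamma/\omega$ in place of $\gamma$ in \eqref{eqRen}.

\subsection{Martingales generated by the inner particle filters}\label{ssMart}

Define
\[
W_{s,t}=\prod_{j=s+1}^t\frac{N^{-1}\sum_i\hat u_j^i}{(1-\epsilon)u_j(0)}.
\]
By H.\ref{h1}, each factor is $\asymp1$ and $w_t^i\asymp1/N$.

Given a set $\mI$ of particles at time $s$, its \emph{family} $\mI_t$ consists of the descendants at time $t$ along lines with no jitter after time $s$. A particle that has just been jittered is a \emph{founder}. At time $0$, sums over particles are read as integrals against $\mu_0\otimes\tau_0^{\otimes M}$.

Fix a terminal time $t^*$, and let $p_\theta$ denote likelihoods under $\theta$. Put
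\[
\chi_t^i=\frac{M^{-1}\sum_lp_{\theta_t^i}(Y_{t+1:t^*}|X_t=x_t^{i,l})}{u_{t+1}(\theta_t^i)\cdots u_{t^*}(\theta_t^i)},\qquad\chi^i_{t^*}=1.
\]
By H.\ref{h1} and H.\ref{h2}, the likelihoods given any two values of $X_t$ have a bounded ratio: drop the first $\ell-1$ observation factors and compare the $\ell$-step kernels. The denominator is an average of these likelihoods. Hence $\chi_t^i\asymp1$ for every $M$.

For a bounded function $f\ge0$ on $D$, which may depend on the observations, set
\[
m_t=W_{s,t}\sum_{i\in\mI_t}w_t^i\chi_t^i\frac{f(\theta_t^i)}{R_{s,t}(\theta_t^i)},\qquad
v_t=W_{s,t}\sup_{i\in\mI_t}\frac{f(\theta_t^i)}{R_{s,t}(\theta_t^i)},\qquad s\le t\le t^*.
\]
For $|\varphi|\le1$, let $m_t^\varphi$ be defined like $m_t$, with $\varphi f$ in place of $f$.

\begin{lemma}\label{lmMart}
The following hold under $\Prob^Y$.

(a) The processes $m$ and $m^\varphi$ are martingales, and $m_t$ has conditional variance at most $Cv_{t-1}m_{t-1}/N$. For disjoint families, the product of the martingales $m$ is a supermartingale.

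(b) Let $0<\gamma\le L^{-23}$. Outside a negligible event, $|m_t^\varphi-m_s^\varphi|\le L^{11}\sqrt\gamma\,m_s$ for every $t$ such that $\sum_{j=s}^{t-1}v_j\le\gamma Nm_s$. In particular, $m_s/2\le m_t\le2m_s$ for these $t$.

(c) Let $\mI$ be a single particle with parameter $\theta$, let $1\le n\le N$, and suppose that $R_{s,j}(\theta)\le C$ for $j\le s+n$. For every $\beta>0$,
\[
\Prob^Y\big(\mI_{s+n}\ne\emptyset,\ W_{s,j}\ge\beta\text{ for }s\le j\le s+n\big)\le C/(\beta n).
\]
\end{lemma}

\begin{proof}
(a) We have $m_t=N^{-1}\sum_i\zeta_t^i$, where
\[
\zeta_t^i=W_{s,t-1}\frac{\hat u_t^i\chi_t^i}{(1-\epsilon)u_t(0)}\,\frac{f(\theta_t^i)}{R_{s,t}(\theta_t^i)}\,1\{i\in\mI_t\}\in[0,Cv_{t-1}].
\]
These variables are conditionally i.i.d. Given that $i$ has parent $l$ and is not jittered, steps 3 and 4 show that $\hat u_t^i\chi_t^i$ has mean $u_t(\theta_{t-1}^l)\chi_{t-1}^l$. Hence $\zeta_t^i$ has mean $m_{t-1}$, which gives the martingale and variance claims. For disjoint families the diagonal terms of the product vanish, so $m_tm_t'$ has conditional mean $(1-1/N)m_{t-1}m_{t-1}'$.

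(b) If $|b|v_{t-1}\le N$, the same representation gives
\[
\E^Y\big[e^{b(m_t^\varphi-m_{t-1}^\varphi)}|\mF_{t-1}\big]\le e^{Cb^2v_{t-1}m_{t-1}/N}.
\]
Stop at the first $t$ with $m_t>2m_s$ or $\sum_{j\le t}v_j>\gamma Nm_s$, and take $b=\pm c_1L^{11}/(\sqrt\gamma\,m_s)$. By the maximal inequality, the stated deviation occurs up to this time with probability at most $2\exp(-c_1L^{22}+2Cc_1^2L^{22})$. This is negligible for small $c_1$. The case $\varphi=1$ shows that stopping because $m_t>2m_s$ is negligible too.

(c) Take $f=1$ and $t^*=s+n$, and put $\mathsf m_t=Nm_t=\sum_i\zeta_t^i$, so that $\mathsf m_s\le C$. If $W_{s,t-1}\ge\beta$, every nonzero $\zeta_t^i$ is at least $4\beta'$, where $\beta'=c\beta$. The inequality $1-e^{-x}\le x/(1+x/2)$ gives $1-e^{-b\zeta_t^i}\le\zeta_t^i/(b^{-1}+2\beta')$ for $b>0$. If also $\mathsf m_{t-1}\le\beta'N$, then
\[
\E^Y[e^{-b\mathsf m_t}|\mF_{t-1}]\ge\Big(1-\frac{\mathsf m_{t-1}/N}{b^{-1}+2\beta'}\Big)^N\ge\exp\Big(-\frac{\mathsf m_{t-1}}{b^{-1}+\beta'}\Big).
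\]
Thus $1-\exp\{-\mathsf m_t/(\beta'(s+n+1-t))\}$ is a supermartingale, when stopped as soon as $W_{s,t}<\beta$ or $\mathsf m_t>\beta'N$. Its initial value is at most $C/(\beta n)$. On the event in (c), its final value is at least $1-e^{-1/2}$.
\end{proof}

Relative to a starting time $s$, write
\[
\nu_t=\nu_t^\old+\nu_t^\new,\qquad\nu_t^\new=\sum_{j=s}^{t-1}\nu_t^{\langle j\rangle}.
\]
Here $\nu_t^\old$ is carried by the lines with no jitter after $s$, and $\nu_t^{\langle j\rangle}$ by those last jittered at step $j+1$.

\begin{lemma}\label{lmFirst}
(a) For every Borel set $A\subset D$,
\[
\E^Y[W_{s,t}\nu_t^\old(A)|\mF_s]\le C\int_AR_{s,t}\,d\nu_s,\qquad
\E^Y[W_{j,t}\nu_t^{\langle j\rangle}(A)|\mF_j]\le C\epsilon\int_AR_{j,t}\,d\theta.
\]
These bounds persist if $\Prob^Y$ is multiplied by $m_{t^*}/m_s$, where $t^*\ge t$ and $m$ belongs to a family that starts at time $s$ with parameters outside $A$.

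(b) If $1\le n=t-s\le N^{2/\bar d-\eta}$, then
\[
\E[W_{s,t};G]\le C,\qquad\E[W_{s,t}\nu_t^\new(D);G]\le L^C\epsilon_{1/n},\qquad\E[W_{s,t}\nu_t^\new(A);G]\le C\epsilon n|A|.
\]
\end{lemma}

\begin{proof}
For the first bound in (a), use Lemma \ref{lmMart}(a) with terminal time $t$ and $f=R_{s,t}$. For the second, do the same for the founders born in $A$ at step $j+1$, and average over that step using H.\ref{h5}. These families are disjoint from any family with parameters outside $A$. The diagonal terms vanish at the birth step as well, so the product inequality gives the last claim of (a).

By (a), on $G$ we have
\[
\E^YW_{s,t}\le C(R_{s,t},\nu_s)+C\epsilon\sum_{j=s}^{t-1}(\E^YW_{s,j})I_{j,t}.
\]
The renewal argument gives an adapted majorant of $\E^YW_{s,t}$ with mean at most $C$. Inserting it in the second bound of (a) and summing over $j$ proves (b).
\end{proof}

\subsection{Polynomial horizons}

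On $G_{0,t}$ we have
\begin{equation}\label{eqZ}
Z_t:=(R_{0,t},\mu_0)\ge c(L^{22}t)^{-d/2},
\end{equation}
because $R_{0,t}\asymp1$ on a ball of radius $L^{-11}t^{-1/2}$. Since $\mu_t=R_{0,t}\mu_0/Z_t$, \eqref{G2} shows that
\begin{equation}\label{eqPost}
\E\mu_t(D\setminus D_t)\text{ is negligible, uniformly for }1\le t\le N^2.
\end{equation}

\begin{lemma}\label{lmTrans}
Let $1\le t\le N^{2/\bar d-\eta}$ and $|\varphi|\le1$. Then $\E\nu_t(D\setminus D_t)\le L^C\Delta_{1/t}$, and
\[
\E|(\varphi,\nu_t)-(\varphi,\mu_t)|^p\le L^C\Big(\epsilon_{1/t}+\big(t^{\bar d/2}/N\big)^{\min\{1,p/2\}}\Big).
\]
\end{lemma}

\begin{proof}
Take $s=0$ and write $W_j=W_{0,j}$. In the renewal argument of Lemma \ref{lmFirst} we may now use $A_j=CI_{0,j}$ for $j\ge1$. We have
\[
\sum_{i<j}(i+1)^{-d/2}(j-i)^{-d/2}\le C(j+1)^{-d/2}\sum_{i\le j}i^{-d/2}.
\]
Induction in \eqref{eqRen} therefore shows that the adapted majorant of $\E^YW_j$ has mean at most $L^C(j+1)^{-d/2}$. By Lemma \ref{lmFirst}(a) and \eqref{eqZ},
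\begin{equation}\label{eqNew}
\E[W_t\nu_t^\new(D)/Z_t;G]\le L^C\epsilon_{1/t}.
\end{equation}

Cover $D_{t-j}$ by $L^C$ sets of diameter $L^{-46}(t-j)^{-1/2}$. By \eqref{G1} and \eqref{G2}, on $G$ the supremum of $R_{j,t}$ is at most $1$ plus a constant times the sum of its values at $L^C$ fixed points. This majorant has conditional mean at most $L^C$ given $\mF_j$. Hence
\[
\Xi:=\frac1{NZ_t}\sum_{j<t}W_j\sup_DR_{j,t}\qquad\text{satisfies}\qquad\Xi\ge\frac1N,\quad\E[\Xi;G]\le\frac{L^Ct^{\bar d/2}}N.
\]

Consider the family of all initial samples, with $t^*=t$ and $f=R_{0,t}$. Then $m_0^\varphi=Z_t(\varphi,\mu_t)$, $m_t^\varphi=W_t(\varphi,\nu_t^\old)$ and $\sum_{j<t}v_j\le\Xi Nm_0$. Apply Lemma \ref{lmMart}(b) to the functions $1$ and $\bar\varphi=(\varphi-(\varphi,\mu_t))/2$, for all $\gamma=2^i/N\le L^{-23}$. Outside a negligible event, $\Xi\le L^{-24}$ implies
\[
W_t\ge Z_t/2,\qquad|(\bar\varphi,\nu_t)|\le4L^{11}\sqrt\Xi+2W_t\nu_t^\new(D)/Z_t.
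\]
Outside that event, and whatever the value of $\Xi$, we thus have
\[
|(\bar\varphi,\nu_t)|\le C\min\{1,L^{12}\sqrt\Xi\}+C\min\{1,W_t\nu_t^\new(D)/Z_t\}.
\]
Taking moments proves the second claim. For the first, use
\[
\nu_t(D\setminus D_t)\le1\{\Xi>L^{-24}\}+2W_t\nu_t(D\setminus D_t)/Z_t.
\]
The new part is bounded by \eqref{eqNew}. The old part has negligible mean on $G$, by Lemma \ref{lmFirst}(a) and \eqref{G2}.
\end{proof}

\subsection{Long horizons}

In this section $\epsilon>0$, $k$ is admissible and $s\ge1$. We say that \emph{level $\lambda$ holds} at time $t$ if $\nu_t(K>\lambda)\le\omega^5$. Let $\Lambda$ be the least power of $2$ above $L^{114}$. Note that $\{K>\Lambda k\}$ is disjoint from $D_{n_k}$.

\subsubsection{One window}

A \emph{window} is an interval $[s,t]$ with $1\le t-s\le2n_k$. It is \emph{regular} if $G_{s,t}$ holds and $W_{s,j}\ge c_0$ throughout, where $c_0$ is a small constant. Given a threshold $\lambda$, it is \emph{idle} if $\nu_s(K>\lambda)=0$ and no jitter occurs in it.

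\begin{lemma}\label{lmWin}
(a) Let $\lambda\in[k,2k]$ and $\alpha=\nu_s(K>\lambda)\le1/2$. Then
\[
Q:=1\{[s,t]\text{ is neither regular nor idle}\}+\nu_t^\new(D)+\nu_t^\old(D\setminus D_{t-s})
\]
satisfies $\E Q\le L^C\big(\epsilon_k+\alpha/(Nk)\big)$.

(b) Consider the founders born in a set $A$ during $(s,s+n_k]$.
\begin{itemize}
\item If $A\subset\{K\le\Lambda k\}$, count those whose family is alive at $s+n_k$, on the event that $[s,s+n_k]$ is regular. The expected count is at most $L^C\epsilon N|A|$.
\item If $A\subset\{K\le2k\}$, count those whose family is alive at $s+2n_k$, on the event that $[s,s+n_k]$ and $[s+n_k,s+2n_k]$ are regular. The expected count is at most $C\epsilon N|A|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $m$ be the martingale, with $f=1$, of the particles in $\{K\le\lambda\}$ at time $s$. Put $O_j=W_{s,j}(\nu_j^\old(K>\lambda)+\nu_j^\new(D))$. Lemma \ref{lmFirst} gives $\E[O_j;G]\le C\alpha+L^C\epsilon_k$.

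On $G$ we have $R_{s,j}\asymp1$ on $\{K\le\lambda\}$. Hence $m_s\asymp1$, $m_j\le CW_{s,j}$ and $v_j\le CW_{s,j}\le C(m_j+O_j)$. Suppose that $\sum_jO_j\le NL^{-24}$. Induction on $j$, using Lemma \ref{lmMart}(b), gives $m_s/2\le m_j\le2m_s$ throughout, outside a negligible event. The window is then regular. By Markov's inequality, it is irregular with probability at most $L^C(\alpha+\epsilon_k)/(Nk)$ plus a negligible term.

On a regular window $\nu_t\le c_0^{-1}W_{s,t}\nu_t$, so Lemma \ref{lmFirst} and \eqref{G2} bound the other terms of $Q$. This proves (a) up to a negligible term.

That term is absorbed if $\alpha>0$, since then $\alpha\ge c/N$, or if $\epsilon\ge N^{-3}$. In the remaining case, $Q=0$ unless a jitter occurs. There are at most $N^2$ jittering decisions in the window. On the event that at least one is positive, the law of the system is therefore dominated by $C\epsilon N^3$ times its law with jittering probability $N^{-3}$. Changing $\epsilon$ in this way alters $W$ by a factor $1+o(1)$. After halving $c_0$, the claim follows from the case $\epsilon=N^{-3}$.

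(b) At each step $b$, the conditional mean number of founders in $A$ is at most $C\epsilon N|A|$. On the regular windows, $W_{b,j}\ge c_0^2/W_{s,b}\ge c/W_{s,b-1}$. By Lemma \ref{lmMart}(c), a founder survives $n$ steps within these windows with $\Prob^Y$-probability at most $CW_{s,b-1}/(n+1)$. Take $n=\min\{s+n_k-b,\lfloor n_k/\Lambda\rfloor\}$ in the first case and $n=n_k$ in the second. In both cases \eqref{G1} supplies the required bound on $R$. Now use $\E[W_{s,b-1};G]\le C$ and sum over $b$.
\end{proof}

\subsubsection{One block}

Over a block of length $T_k$, selection separates values of $K$ that differ by a relative amount $1/J$, where $J=L^{13}$.

\begin{lemma}\label{lmBlock}
Let $\lambda\in[k,2k]$ and $\alpha=\nu_s(K>\lambda)\le1/2$. With probability at least $1-e^{-cL}$, both of the following hold:
\begin{enumerate}
\item[(i)] $\nu_t^\old(K>\lambda)\le\omega^{-4}\alpha$ and $\nu_t^\new(K>\lambda)\le\omega^5$ at all times $t=s+in_k\le s+T_k$;
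\item[(ii)] $\nu_{s+T_k}^\old(K>\lambda+k/J)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that the observations are typical. Put $\pi_t=\nu_t(K\le\lambda)$.

\emph{Step 1.} We claim that, outside a negligible event,
\begin{equation}\label{eqReg}
W_{j,t}\pi_t\ge\omega e^{-\lambda(t-j)}\pi_j
\end{equation}
for all $s\le j\le t\le s+T_k$ such that $\sum_{i=s}^{t-1}\pi_i^{-1}\le\omega^2N$.

Partition $\{K\le\lambda\}$ into $L^C$ cells of diameter at most $L^{-35}\sqrt k$. By \eqref{G1}, $R_{j,t}$ varies by a bounded factor on each cell. At time $j$ choose the heaviest cell and a point $\theta$ in it. Let $\hat\pi_i$ be the mass of its family at time $i$, so that $\hat\pi_j\ge L^{-C}\pi_j$. Let $j'>j$ be the first time at which $\hat\pi_{j'}<\omega\pi_{j'}$.

The martingale of this family, with $f=1$, satisfies $m_i\asymp W_{j,i}\hat\pi_i/R_{j,i}(\theta)$. For $i<j'$ it also satisfies $v_i\le Cm_i/(\omega\pi_i)$. Since $C\omega\le L^{-23}$, Lemma \ref{lmMart}(b) and induction give $m_i\asymp m_j$ for $i\le\min\{t,j'\}$, outside a negligible event. For these $i$, \eqref{eqTyp} yields
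\[
W_{j,i}\pi_i\ge\frac{\pi_i}{\hat\pi_i}\,e^{-CL^{18}}e^{-\lambda(i-j)}\pi_j.
\]
This proves \eqref{eqReg} if $t\le j'$. At $i=j'$ the ratio $\pi_i/\hat\pi_i$ exceeds $e^{L^{19}}$, so $W_{j,j'}\pi_{j'}\ge e^{-\lambda(j'-j)}\pi_j$, with no loss. Restart at $j'$ and multiply the inequalities. A union bound over starting times completes the proof of the claim.

\emph{Step 2.} Let $\mE_t$ be the event that \eqref{eqReg} holds for all pairs of times in $[s,t]$, and put $\mathsf x_t=\E^Y[\pi_t^{-1};\mE_t]$. We have
\[
\frac1{\pi_t}=1+\frac{\nu_t^\old(K>\lambda)}{\pi_t}+\sum_{j=s}^{t-1}\frac{\nu_t^{\langle j\rangle}(K>\lambda)}{\pi_t}.
\]
Bound $1/\pi_t$ on the right by \eqref{eqReg}, starting from time $s$ in the old term and from time $j$ in the $j$th new term. Lemma \ref{lmFirst}(a) and \eqref{eqTilt} give
\[
\mathsf x_t\le1+C\omega^{-2}\int_{K>\lambda}(1+R_{s,t})\,d\nu_s+C\omega^{-1}\epsilon\sum_{j=s}^{t-1}\mathsf x_j\hat I_{j,t}.
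\]
The renewal argument applies because $\omega^{-2}L^C\epsilon_k\to0$. Thus, restricted to $\mE_t$ and to typical observations, the variables $\pi_t^{-1}$, $\nu_t^\old(K>\lambda)$ and $\nu_t^\new(K>\lambda)$ have means at most $C\omega^{-2}$, $C\omega^{-2}\alpha$ and $\omega^{-4}L^C\epsilon_k$, respectively.

By Markov's inequality, $\sum_t\pi_t^{-1}1_{\mE_t}\le\omega^2N$ except with probability $C\omega^{-4}T_k/N\le N^{-\eta/2}$. Step 1 and induction on $t$ then show that $\mE_{s+T_k}$ holds. Markov's inequality at each of the $L^{57}$ times gives (i).

Finally, \eqref{eqTyp} gives $e^{\lambda T_k}R_{s,s+T_k}\le e^{-cL^{22}}$ on $\{K>\lambda+k/J\}$. By \eqref{eqReg} and Lemma \ref{lmFirst}(a), the mass in (ii) has negligible mean on $\mE_{s+T_k}$. A nonzero mass is at least $c/N$, so (ii) follows.
\end{proof}

\subsubsection{Recovery from an arbitrary configuration}

Define
\[
H_k=\Big\lceil\frac{L^{36}}k+\frac{L^2}{\epsilon Nk^{1+d/2}}\Big\rceil.
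\]

\begin{lemma}\label{lmRec}
From any configuration at time $s$, with probability at least $1-e^{-cL}$, level $k/2$ holds at some time in $(s,s+H_k]$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the first $t\ge s$ with $\nu_t(K>k)\le1/2$. Put $T'=\lceil L^{22}/k\rceil$ and $H'=\lceil L^{1/2}/(\epsilon Nk^{1+d/2})\rceil$. We shall show that
\begin{equation}\label{eqRec}
\Prob(\sigma\le s+H'+T')\ge c.
\end{equation}
The lemma follows by applying \eqref{eqRec} $L$ times with $k/4$ in place of $k$, and then Lemma \ref{lmBlock} with $k$ and $\lambda$ both replaced by $k/4$.

Let $z=(\log L)^2$, and let $\mathcal N$ count the founders born in $\{\|\theta\|^2\le k/z\}$ during $(s,s+H']$. By H.\ref{h5}, $\mathcal N$ lies stochastically between two binomial variables with comparable means. Thus $\E\mathcal N\ge z/k$ and $\E\mathcal N^2\le C(\E\mathcal N)^2$.

\emph{Step 1: one founder.} Take one of these founders, born at time $b$ with parameter $\theta$, and condition on $\mF_b$. Let $\bar m_t=m_t/m_b$ be its normalised martingale, with $f=1$ and $t^*=b+T'$. Put $V_t=W_{b,t}/R_{b,t}(\theta)$. Then $\bar m_t\le CNV_t$, and $\bar m_t$ has conditional variance at most $CV_{t-1}\bar m_{t-1}$.

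Let $\tilde\Prob=\bar m_{b+T'}\Prob^Y$ and $\mathsf x_t=\tilde\E[W_{b,t};t<\sigma]$. For $t<\sigma$ we have $W_{b,t}\le2W_{b,t}\nu_t(K>k)$. Since $K(\theta)\le k$, Lemma \ref{lmFirst}(a) applies under $\tilde\Prob$, and
\[
\mathsf x_t\le C\int_{K>k}R_{b,t}\,d\nu_b+C\epsilon\sum_{j=b}^{t-1}\mathsf x_j\int_{K>k}R_{j,t}\,d\theta'.
\]
Apply \eqref{eqTilt} and the renewal argument to $e^{k(t-b)}\mathsf x_t$. For typical observations this gives
\[
\mathsf x_t\le C\int_{K>k}R_{b,t}\,d\nu_b+e^{-k(t-b)}F_t,
\]
where $F_t\ge0$ and $\E F_t\le\omega^{-2}L^C\epsilon_k\le1$.

With probability at least $9/10$, the observations are typical and the following bounds hold for $b\le t\le b+T'$:
\begin{gather*}
\int_{K>k}R_{b,t}\,d\nu_b\le100\min\{1,e^{4z-3k(t-b)/4}\},\qquad R_{b,t}(\theta)^{-1}\le100e^{Ck(t-b)/z},\\
\sum_te^{-k(t-b)/2}F_t\le C/k,\qquad F_{b+T'}\le100.
\end{gather*}
The first follows from the maximal inequality for the martingale $(R_{b,t},\nu_b)$ and from Lemma \ref{lmData}(b) with $\delta=1/4$. The second follows from the maximal inequality and the bound $\E[u_j(0)/u_j(\theta)|\mF_{j-1}]\le1+C\|\theta\|^2$, a consequence of \eqref{eqLip} in the appendix. The last two follow from Markov's inequality. For such observations, and some constant $C_1$,
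\begin{equation}\label{eqClock}
\tilde\E\sum_{t=b}^{b+T'}V_t1\{t<\sigma\}\le C_1z/k,\qquad\tilde\E[V_{b+T'};b+T'<\sigma]\le N^{-3}.
\end{equation}

Let $\sigma'$ be the first $t\ge b$ at which $t\ge\sigma$, or $t=b+T'$, or $\sum_{j=b}^tV_j>10C_1z/k$. Under \eqref{eqClock},
\[
\tilde\Prob(\sigma'<\sigma)\le\tfrac1{10}+\tilde\Prob(V_{b+T'}>N^{-2},\,b+T'<\sigma)+\E^Y[\bar m_{b+T'};V_{b+T'}\le N^{-2}]\le\tfrac1{10}+C/N.
\]
Averaging over the observations gives
\begin{equation}\label{eqHalf}
\E[\bar m_{\sigma'};\sigma\le b+T']\ge1/2.
\end{equation}
For every observation sequence we also have
\[
\E^Y(\bar m_{\sigma'}-1)^2\le C\,\E^Y\sum_{b\le t<\sigma'}V_t\bar m_t=C\,\E^Y\Big[\bar m_{\sigma'}\sum_{b\le t<\sigma'}V_t\Big]\le Cz/k.
\]

\emph{Step 2: all founders.} Let $\Sigma$ be the sum of $\bar m_{\sigma'}$ over the $\mathcal N$ founders. Under $\Prob^Y$, $\Sigma-\mathcal N$ is the terminal value of a martingale. Distinct families have nonpositively correlated increments, by Lemma \ref{lmMart}(a). Hence $\E(\Sigma-\mathcal N)^2\le C(z/k)\E\mathcal N$, and so $\E\Sigma^2\le C(\E\mathcal N)^2$. By \eqref{eqHalf}, $\E[\Sigma;\sigma\le s+H'+T']\ge\E\mathcal N/2$. The Cauchy--Schwarz inequality gives \eqref{eqRec}.
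\end{proof}

\subsubsection{Confinement}

A founder that is only slightly worse than the current population can replace it. We must show that such replacements are unlikely to double the level in the time needed for a recovery.

\begin{lemma}\label{lmConf}
Suppose that level $k$ holds at time $s$. There is a stopping time $\sigma\in\{s+n_k,s+2n_k,\dots\}$ with the following properties:
\begin{enumerate}
\item[(a)] $\nu_t(K>2k)\le1/2$ at all times $t=s+in_k<\sigma$;
\item[(b)] $\Prob(\sigma<s+H_k)\le CL^{-2}$;
\item[(c)] level $2k$ fails at $\sigma$ with probability at most $e^{-cL}$;
\item[(d)] level $\Lambda k$ fails at $\sigma$ with probability at most $N^{o(1)}\Delta_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Divide time after $s$ into windows of length $n_k$. Define thresholds $\lambda_i=k(1+i/J)$ and shells $\mS_i=\{\lambda_i<K\le\lambda_{i+1}\}$ for $0\le i<J$, with $\lambda_J=2k$. We proceed in stages, starting with threshold $\lambda_0$.

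Suppose that a stage starts with threshold $\lambda_i$. If no particle has $\lambda_i<K\le\Lambda k$, the stage is \emph{short}: it lasts one window and leaves the threshold unchanged. Otherwise it is a \emph{block} of length $T_k$. At the end of a block, raise the threshold to $\lambda_{i+1}$ if some particle that was in $\mS_i$ at its start has a living family.

An \emph{accident} occurs at the end of a window in any of these cases:
\begin{itemize}
\item the window is neither regular nor idle for the threshold in force;
\item the stage continues, and the mass above the threshold exceeds $1/2$;
\item the stage ends, and the level given by the updated threshold fails;
\item a block ends, and some particle above the updated threshold has a line with no jitter in that block.
\end{itemize}
Let $\sigma$ be the first time at which an accident occurs, or a stage ends with threshold $2k$, or a stage ends at or after $s+H_k$. Then (a) holds and $\sigma\le s+2H_k$.

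\emph{Number of blocks.} Let $\mathcal B$ be the number of blocks begun. If $H_k\le3L^{36}/k$, then $\mathcal B\le CL$. Otherwise the number of windows is at most
\begin{equation}\label{eqNumWin}
2H_k/n_k\le CL^{24}/(\epsilon Nk^{d/2}).
\end{equation}
Every block other than the first stage is triggered by a particle with $K\le\Lambda k$ that lies above the threshold. Its founder was born in the preceding stage, by the definition of a short stage or by the absence of an accident. The birth window is not idle, so it is regular, and the family is alive at its end. Lemma \ref{lmWin}(b) and \eqref{eqNumWin} give $\E\mathcal B\le L^C$. This bound therefore holds in both cases.

\emph{Accidents.} Let $Q_j$ be the variable of Lemma \ref{lmWin}(a) for the $j$th window, and let $\alpha_j$ be the mass above the threshold at its start. Sums below run over the windows begun before $\sigma$. The mass of $\{K>\Lambda k\}$ at the end of window $j$ is at most $Q_j$. Hence $\alpha_j\le Q_{j-1}$ if window $j$ is a short stage and is not the first window. There are at most $1+L^{57}\mathcal B$ other windows. Lemma \ref{lmWin}(a) gives
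\[
\E\sum_jQ_j\le L^C\epsilon_k\frac{H_k}{n_k}+\frac{L^C}{Nk}\Big(L^C+\E\sum_jQ_j\Big).
\]
Now $\epsilon_kH_k/n_k\le L^C\Delta_k$ and $1/(Nk)\le\Delta_k$. Therefore $\E\sum_jQ_j\le L^C\Delta_k$, and Markov's inequality gives (d).

An accident of the first kind, or an accident in a short stage, requires $Q_j>\omega^5$. Every other accident requires a failure of the conclusion of Lemma \ref{lmBlock} in some block. The probability of an accident is thus at most $\omega^{-5}L^C\Delta_k+e^{-cL}\E\mathcal B\le e^{-c'L}$. This proves (c).

\emph{Raises.} It remains to bound the probability of $J$ raises without an accident. They are impossible if $H_k\le3L^{36}/k$, since then $\mathcal B\le CL<J$. So assume \eqref{eqNumWin}.

Call a shell \emph{thin} if its volume is at most $2|\{K\le2k\}|/J\le Ck^{d/2}/J$. At least $J/2$ shells are thin. A raise from $\lambda_i$, with $i\ge1$, is caused by a founder in $\mS_i$ that was born in the preceding stage. The threshold at its birth was $\lambda_{i-1}$ or $\lambda_i$. Its family survives its birth window and the next one. Neither window is idle, so both are regular.

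In each window with threshold $\lambda_l$, apply the second bound of Lemma \ref{lmWin}(b) to the union of the thin shells among $\mS_l$ and $\mS_{l+1}$. By \eqref{eqNumWin}, the expected total count is at most $CL^{24}/J$. A sequence of $J$ raises requires a count of at least $J/2-1$. Its probability is thus at most $CL^{24}/J^2=CL^{-2}$, which proves (b).
\end{proof}

\subsection{Uniform convergence of the nested particle filter}

\begin{lemma}\label{lmTail}
Let $\epsilon>0$ and $N^{\eta-2/\bar d}\le k\le N^{-2\eta}$. Then
\[
\sup_{t\ge N^\eta/k}\E\nu_t(K>N^{2\eta}k)\le N^{o(1)}\Delta_k.
\]
\end{lemma}

\begin{proof}
Fix $t$. We first find a stopping time $s_0$ with $3n_k\le t-s_0\le3L^{22}H_k$ at which level $k$ holds, except with probability $N^{o(1)}\Delta_k$. If $t\le3L^{22}H_k$, take $s_0=\lceil L^{91}/k\rceil$, and use Lemma \ref{lmTrans} (with $\eta/2$) and Markov's inequality. Otherwise, apply Lemma \ref{lmRec} $L^{22}$ times in succession from time $t-2L^{22}H_k$. All these attempts fail with negligible probability, and $\Delta_k\ge1/N$.

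\emph{A walk on levels.} Starting from $(s_0,k_0)$ with $k_0=k$, define pairs $(s_i,k_i)$ such that level $k_i$ holds at $s_i$. Let $\sigma$ be given by Lemma \ref{lmConf} from $(s_i,k_i)$.
\begin{itemize}
\item If $k_i>k$ and level $k_i/2$ holds at some time in $(s_i,\sigma]$, let $s_{i+1}$ be the first such time, and put $k_{i+1}=k_i/2$.
\item Otherwise put $s_{i+1}=\sigma$. Set $k_{i+1}=2k_i$ if level $2k_i$ holds then, and $k_{i+1}=\Lambda k_i$ if it does not. If level $\Lambda k_i$ fails as well, declare the walk \emph{lost}.
\end{itemize}
Stop when the walk is lost, or $k_i>N^\eta k$, or $s_i\ge t$. Every level from which a step is taken is admissible.

By Lemmas \ref{lmRec} and \ref{lmConf}, a step from $k_i>k$ halves the level with probability at least $1-CL^{-2}$. Any step multiplies it by $\Lambda$ with probability at most $e^{-cL}$. Hence $\log_2(k_i/k)\ge0$ has drift at most $-1/2$ when $k_i>k$, and at most $2$ when $k_i=k$.

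A step from $k$ lasts at least $H_k$ with conditional probability at least $1/2$. The expected number of steps from $k$ is therefore at most $CL^{22}$. By the drift bounds, so is the expected total number of steps. Lemma \ref{lmConf}(d) now shows that the walk is lost with probability at most $N^{o(1)}\Delta_k$, since $\Delta$ is decreasing.

Similarly, $(k_i/k)^{2/\eta}$ has nonpositive drift when $k_i>k$ and bounded drift when $k_i=k$. Its terminal mean is at most $CL^{22}$. The walk thus exceeds $N^\eta k$ with probability at most $CL^{22}N^{-2}\le\Delta_k$.

\emph{The last window.} Call the times $s_i+jn_{k_i}<s_{i+1}$, $j\ge0$, \emph{checkpoints}. At each of them $\nu(K>2k_i)\le1/2$. Let $s'$ be the first checkpoint with $t-s'\le2n_{k_i}$. It is a stopping time, and it exists unless one of the failures above occurs.

It is not the first checkpoint, because $t-s_0\ge3n_k$. If the preceding one has level $k'$, it lies more than $2n_{k'}$ before $t$ and at most $n_{k'}$ before $s'$. Hence $t-s'>n_{k'}\ge n_{N^\eta k}$, and $\{K>N^{2\eta}k\}$ is disjoint from $D_{t-s'}$. Lemma \ref{lmWin}(a) on $[s',t]$ bounds the expected mass of this set by $L^C\Delta_k$.
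\end{proof}

\begin{theorem}\label{thUp}
Assume H.\ref{h1}--H.\ref{h5}. For every $p\ge1$ and $\eta>0$ there is $C<\infty$ such that
\[
\sup_{t\ge0}\big\|(h,\mu_t^{N,M})-(h,\mu_t)\big\|_p\le CN^\eta\Big(\epsilon^{1/p}+N^{-1/\max\{2,d,p\}}\Big)
\]
for all $N,M\ge1$, all $0\le\epsilon\le N^{-1/2}$ and all $1$-Lipschitz functions $h:D\to\Real$.
\end{theorem}

\begin{proof}
We prove the bound with $N^{C'\eta}$ in place of $N^\eta$, where $C'$ depends only on $d$ and $p$. We may take $N$ large and $h(0)=0$. For fixed $N$, $M$ and $t$ the error is continuous in $\epsilon$, so we may also take $\epsilon>0$. Conditional sampling gives $\|(h,\mu_t^{N,M})-(h,\nu_t)\|_p\le CN^{-1/2}$. It therefore suffices to treat $\nu_t$ for $t\ge1$.

Put $t_1=N^{2/\bar d-\eta}$ and $r=N^{2\eta}\min\{t,t_1\}^{-1/2}$. For $r\le\rho\le\operatorname{diam}D$, apply Lemma \ref{lmTail} with $k=\rho^2N^{-3\eta}$. By H.\ref{h4},
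\[
\E\nu_t(\|\theta\|>\rho)\le N^{C'\eta}\Big(\frac\epsilon\rho+\frac1{N\rho^{\bar d}}\Big).
\]
Multiply by $\rho^p$ and sum over $\rho=2^jr$. Since $r\ge N^{-1/\bar d}$, Jensen's inequality gives
\begin{equation}\label{eqFar}
\E\big|(h1_{D\setminus\Ball_r},\nu_t)\big|^p\le N^{C'\eta}(\epsilon+N^{-p/q}).
\end{equation}
The corresponding quantity for $\mu_t$ is negligible. This follows from \eqref{eqPost} if $t\le N^2$, and from \eqref{eqPost} with $N$ replaced by $t$ otherwise.

It remains to consider $h1_{\Ball_r}$, which is bounded by $r$. If $t\ge t_1$, then $r\le N^{3\eta-1/\bar d}$ and we are done. If $t<t_1$, Lemma \ref{lmTrans} bounds the $p$th moment of its error by
\[
L^CN^{2p\eta}\,t^{-p/2}\Big(\epsilon t^{1/2}+\big(t^{\bar d/2}/N\big)^{\min\{1,p/2\}}\Big).
\]
For $1\le t\le N^{2/\bar d}$ this is at most $L^CN^{2p\eta}(\epsilon+N^{-p/q})$. Indeed, the second summand is monotone in $t$ after multiplication by $t^{-p/2}$, and its values at the two endpoints are $N^{-\min\{1,p/2\}}$ and $N^{-p/\bar d}$. Together with \eqref{eqFar}, this proves the theorem.
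\end{proof}

\subsection{Parameter identification}

\begin{corollary}
Assume H.\ref{h1}--H.\ref{h5} and $\epsilon\le N^{-1/2}$. For every continuous $h$ and every $p\ge1$, $\err_p(h)\to0$ as $N\to\infty$, uniformly in $M$ and $\epsilon$. Moreover, for every $\eta>0$,
\[
\limsup_{t\to\infty}\E\int\|\theta-\theta_*\|\,\mu_t^{N,M}(d\theta)\le CN^{\eta-1/\max\{2,d\}}.
\]
\end{corollary}

\begin{proof}
For the first claim, approximate $h$ uniformly by Lipschitz functions. For the second, apply Theorem \ref{thUp} with $p=1$ to $\|\theta-\theta_*\|$. Its posterior mean tends to zero in $L_1$, by \eqref{eqPost} with $N=t$.
\end{proof}

\section{Optimality of the rate}\label{sLower}

\begin{theorem}\label{thLow}
Assume H.\ref{h1}--H.\ref{h5}, and let $h_*(\theta)=\|\theta-\theta_*\|$. For every $p\ge1$ and $\eta>0$ there is $c>0$ such that
\[
\err_p(h_*)\ge cN^{-\eta}\Big(\epsilon^{1/p}+N^{-1/\max\{2,d,p\}}\Big)
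\]
for all sufficiently large $N$, all $M\ge1$ and all $0\le\epsilon\le N^{-1/2}$.
\end{theorem}

\begin{proof}
At $t=0$ the central limit theorem gives $\err_p(h_*)\ge cN^{-1/2}$. For $t\ge1$, conditional Jensen's inequality shows that it suffices to bound the error of $\nu_t$ from below. We take $\eta$ small.

\emph{Step 1: the term $N^{-1/d}$, for $d\ge3$.} Let $r=c_1N^{-1/d}$, with $c_1$ so small that no initial sample lies in $\Ball_r$ with probability at least $3/4$. Put $k=N^{-1/d}$ and $s=\lceil N^{1/d+3\eta}\rceil$. The expected number of founders born in $\Ball_r$ up to time $s$ is at most $C\epsilon s=o(1)$.

Follow windows of length $n_k$ from $s$ until their endpoint $t$ first exceeds $N^{2/d+\eta}$. There are at most $N^{1/d+\eta+o(1)}$ windows. Suppose that $\epsilon>0$, as otherwise there are no founders. Lemma \ref{lmTail}, applied to $kN^{-2\eta}$, gives
\[
\E\nu_j(K>k)\le N^{-1/2+d\eta+o(1)}\qquad\text{for }j\ge s.
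\]
Since $1/d<1/2$, Lemma \ref{lmWin}(a) and a union bound show that all these windows are regular or idle with probability $1-o(1)$. By Lemma \ref{lmWin}(b), the expected number of founders in $\Ball_r$ that survive a regular birth window is at most $\epsilon N^{1/d+\eta+o(1)}=o(1)$.

Thus $\nu_t(\Ball_r)=0$ with probability at least $3/4-o(1)$. By \eqref{eqPost}, $(h_*,\mu_t)\le r/2$ with probability $1-o(1)$. Hence $\err_p(h_*)\ge cN^{-1/d}$.

\medskip
In the next two steps, $n=\lceil N^\eta\rceil$ and $r=N^{-2\eta}$. Then $nr^d\to0$. On $G$, all likelihood ratios over at most $n$ steps are $\asymp1$ on $\Ball_r$. By \eqref{eqPost}, for $N^{5\eta}\le t\le N^2$ we have $(h_*,\mu_t)\le r/4$ outside a negligible event. Also, $\hat u_t^i/u_t(0)$ has mean one given $\mF_{t-1}$ and the variables drawn in steps 1--3 of Algorithm \ref{alg}, because $\hat u_t^i$ is a probability density evaluated at $Y_t$.

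\emph{Step 2: the term $N^{-1/p}$, when $\epsilon\le N^{-1-6\eta}$.} With probability at least $1/2$, no jitter occurs up to time $t=\lceil N^{5\eta}\rceil$. Conditionally on this event, the system is the one with $\epsilon=0$, which we now consider.

The process $W_j=W_{0,j}$ is a martingale with $W_j\le aW_{j-1}$. By Lemma \ref{lmFirst}(a), $\E[W_n;G]\le L^Cn^{-d/2}=o(1)$. If $\sigma$ is the first time at which $W_j\ge N$, optional stopping gives
\[
1\le aN\,\Prob(\sigma\le n)+\E[W_n;G]+N\,\Prob(G^c).
\]
So $\Prob(\sigma\le n)\ge c/N$.

Put $U_j=W_j\nu_j(\Ball_r)$. Apply Lemma \ref{lmMart}(a), with $t^*=j$ and $f=R_{0,j}$, to the initial samples inside and outside $\Ball_r$. On $G$ it gives
\[
\E^Y[U_j(W_j-U_j)]\le Cr^dZ_j,\qquad\E^YU_j^2\le Cr^{2d}+\frac CN\sum_{i<j}\E^Y[W_iU_i].
\]
Since $\E Z_j=1$, Gronwall's lemma yields $\E[W_jU_j;G]\le Cr^d$ for $j\le n$. If $\sigma=j$ and some particle lies in $\Ball_r$ at that time, then $W_jU_j\ge cN$. The probability of this for some $j\le n$ is at most $Cnr^d/N=o(1/N)$.

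Therefore, with probability at least $c/N$, the ball is empty at time $\sigma\le n$ and stays empty until time $t$. It follows that $\err_p(h_*)\ge crN^{-1/p}$.

\emph{Step 3: the term $\epsilon^{1/p}$, when $\epsilon>N^{-1-6\eta}$.} Take $s=N$, and put
\[
U_t=W_{s,t}\nu_t^\old(\Ball_r),\qquad S_t=(1-\epsilon)^{t-s}W_{s,t}\nu_t^\new(D).
\]
Then $\E[S_{t+1}-S_t|\mF_t]=\epsilon(1-\epsilon)^{t-s}W_{s,t}\nu_t^\old(D)$. Let $\sigma$ be the first $t\in[s,s+n]$ at which
\[
\text{(i) }\nu_t(\Ball_r)<\tfrac12,\qquad\text{(ii) }U_t\notin[1/C_2,C_2],\qquad\text{or}\qquad\text{(iii) }W_{s,t}\nu_t^\new(\Ball_r)>1,
\]
where $C_2$ is a large constant. Set $\sigma=\infty$ if there is no such time.

Before $\sigma$ we have $W_{s,t}\le2(C_2+1)$, and the drift of $S_t$ is at least $c\epsilon$. Optional stopping and Lemma \ref{lmFirst}(b) give, up to a negligible term,
\[
c\epsilon n\,\Prob(\sigma=\infty)\le\E S_{\min\{\sigma,s+n\}}\le C\,\Prob(\sigma<\infty)+L^C\epsilon\sqrt n.
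\]
Hence $\Prob(\sigma<\infty)\ge c\epsilon n$.

Stopping by (ii) without (i) has negligible probability, by Lemma \ref{lmMart}(b) for the family of the particles in $\Ball_r$ at time $s$. By Lemma \ref{lmFirst}(b), (iii) has probability at most $C\epsilon n^2r^d=o(\epsilon n)$, up to a negligible term. Thus there is a deterministic $t\in[s,s+n]$ with $\Prob(\nu_t(\Ball_r)<1/2)\ge c\epsilon$. It follows that $\err_p(h_*)\ge cr\epsilon^{1/p}$.

\medskip
Steps 2 and 3 together give $\err_p(h_*)\ge cN^{-8\eta}(\epsilon^{1/p}+N^{-1/p})$ for all $\epsilon\le N^{-1/2}$. Combine this with the first two bounds and rename $\eta$.
\end{proof}

\begin{corollary}\label{corBad}
Assume H.\ref{h1}--H.\ref{h5} and $d\ge3$. For any choice of $M=M_N$ and $\epsilon=\epsilon_N\in(0,N^{-1/2}]$, there is a bounded Borel function $h$ with $\limsup_N\err_1(h)\ge1/2$.
\end{corollary}

\begin{proof}
Let $t_N$ and $r_N$ be the time and radius of Step 1 above, and put $\rho_N=CN^{-1/(2d)}$. That step shows that $\nu_{t_N}$ gives the annulus $\{r_N<\|\theta\|\le\rho_N\}$ an expected mass of at least $3/4-o(1)$. Since $\mu_{t_N}$ has no atoms, there is $r_N'>0$ such that it gives $A_N=\{r_N'<\|\theta\|\le r_N\}$ an expected mass of $1-o(1)$. Choose a subsequence with $\rho_{N_{j+1}}<r_{N_j}'$, and let $h$ be the indicator of $\bigcup_jA_{N_j}$.
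\end{proof}

\section{Conclusions}\label{sConc}

For mixing and identifiable models, the nested particle filter converges uniformly over time, even with one state particle per parameter value. Its $L_p$ error for Lipschitz test functions is of order $\epsilon^{1/p}+N^{-1/\max\{2,d,p\}}$, up to factors $N^{o(1)}$. Within the class of kernels considered here, neither jittering nor larger inner filters improve this exponent. They may of course affect the constants, or the accuracy at a particular time. We have not determined the subpolynomial factors, and we have not treated misspecified models or jittering kernels whose scale shrinks with $N$.

\appendix

\section{A proof of Lemma \ref{lmData}}

We use the following forgetting property \cite[Propositions 4.3.3 and 4.3.7]{DM04}; see also \cite[Lemma 2]{CM16}. Under H.\ref{h1} and H.\ref{h2} there is $\varrho<1$ such that, for every $\theta$ and any $n$ observations, the predictive state distributions started from laws $\alpha$ and $\alpha'$ differ in total variation by at most $C\varrho^n\|\alpha-\alpha'\|_{\rm tv}$.

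By H.\ref{h1} and H.\ref{h3}, one step of the predictor is uniformly Lipschitz in $\theta$. A telescoping sum therefore gives
\begin{equation}\label{eqLip}
|u_{j,\theta}(y)-u_{j,\theta'}(y)|\le C\|\theta-\theta'\|,\qquad a^{-1}\le u_{j,\theta}(y)\le1.
\end{equation}
Let $K_j(\theta)=\int u_{j,0}\log(u_{j,0}/u_{j,\theta})\,dy$. We have
\[
K_j(\theta)-K_j(\theta')=\int(u_{j,0}-u_{j,\theta'})\log\frac{u_{j,\theta'}}{u_{j,\theta}}\,dy+\int u_{j,\theta'}\log\frac{u_{j,\theta'}}{u_{j,\theta}}\,dy.
\]
Bounding relative entropy by the $\chi^2$ divergence, \eqref{eqLip} yields
\begin{equation}\label{eqKL}
0\le K_j(\theta)\le C\|\theta\|^2,\qquad|K_j(\theta)-K_j(\theta')|\le C(\|\theta\|+\|\theta'\|)\|\theta-\theta'\|.
\end{equation}

\emph{The martingale part.} The process $\mM_{s,t}(\theta)=\log R_{s,t}(\theta)+\sum_{j=s+1}^tK_j(\theta)$ is a martingale. Its increments are uniformly Lipschitz in $\theta$ and vanish at $\theta=0$. Apply Azuma's inequality to all pairs in an $N^{-3}$-net of $D$ and to all subintervals of $[s,s+N^2]$. Outside an event of probability $e^{-cL^{22}}$,
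\begin{equation}\label{eqMod}
|\mM_{j,j+n}(\theta)-\mM_{j,j+n}(\theta')|\le1+L^{11}\sqrt n\,\|\theta-\theta'\|
\end{equation}
for all these intervals and all $\theta,\theta'\in D$. With \eqref{eqKL}, this gives \eqref{G1}.

\emph{The compensator.} Restarting both predictors from $\tau_0$ at time $j-l$ changes $K_j$ by at most $C\varrho^l$. The result is a fixed function of the observations between times $j-l$ and $j$. By H.\ref{h2} the state chain is uniformly ergodic. After increasing $\varrho$, it follows that $\E K_j(\theta)$ converges to a limit $K(\theta)$, and that
\[
\big|\E[K_j(\theta)|Y_{1:j-2l}]-K(\theta)\big|\le C\varrho^l.
\]
Take $l=L^{22}$. Bound the first $2l$ terms by \eqref{eqKL}, and split the remaining indices into residue classes modulo $2l$. Along each class, the variables $K_j-\E[K_j|Y_{1:j-2l}]$ are martingale differences bounded by $C\|\theta\|^2$. Use Azuma's inequality and the same net. Outside an event of probability $e^{-cL^{22}}$, for all $\theta$ and all $L^{90}\le n\le N^2$,
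\begin{equation}\label{eqComp}
\Big|\sum_{j=s+1}^{s+n}K_j(\theta)-nK(\theta)\Big|\le C\|\theta\|^2(L^{22}\sqrt n+L^{33})+1\le L^{-18}nK(\theta)+1.
\end{equation}
The last inequality uses H.\ref{h4}.

\emph{Proof of (b).} For each dyadic $n'\le N^2$, take a maximal subset of $D$ with separation $L^{-11}/\sqrt{n'}$. For a point $\theta'$ of this set, put $v=n'\|\theta'\|^2$. The maximal form of Azuma's inequality gives
\[
\Prob\Big(\max_{n\le2n'}|\mM_{s,s+n}(\theta')|>c_1(\delta v+z/\delta)\Big)\le2e^{-c\delta^2v-cz}.
\]
Summing over $\theta'$ and $n'$ gives at most $CL^{20}(L^{11}/\delta)^de^{-cz}\le e^{-c'z}$.

Given $\theta$ and $n\in[n',2n']$, choose the nearest $\theta'$. Then $v\le CnK(\theta)+1$, and \eqref{eqMod} shows that the two values of $\mM$ differ by at most $3$. For small $c_1$ we obtain $|\mM_{s,s+n}(\theta)|\le(\delta nK(\theta)+z/\delta)/2$. Adding \eqref{eqComp} proves (b).

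\emph{Proof of (a).} It remains to check \eqref{G2}. Apply (b) at every starting time, with $\delta=1/4$ and $z=L^{22}$. If $nK(\theta)>L^{91}$, then $n\ge L^{90}$ because $K$ is bounded, and $\log R_{j,j+n}(\theta)\le-\frac34L^{91}+4L^{22}\le-L^{90}$. \qed

\end{document}
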